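# Graph-based Learning with Vanishing Density Valleys

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rank-modulated degree (RMD) graph of Qian, Saligrama and Zhao sets the degree of each point by the rank of its estimated density. Ranks ignore the size of density differences, so we ask how shallow a valley the graph can see, and what it does when there is no valley. For densities $1+\varepsilon_n g$ with $\varepsilon_n\to0$ we determine the limits of the optimal RatioCut and of the Laplacian spectrum. There is a phase transition at depth $k^{-1/2}$. Above it the valley is seen at full strength, although the $k$-NN graph sees nothing. At and below it the ranks magnify sampling noise into a Gaussian random medium, and the limit is given by stochastic homogenization even though all degrees diverge. Limit cut analysis of fixed hyperplanes then strictly overestimates the cost of cutting and can select the wrong partition. On uniform data in dimensions two and three it can even have the wrong sign: mild modulation makes every fixed hyperplane more expensive than on the $k$-NN graph, and makes the optimal cut cheaper.

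## 1 Introduction and Motivation

Spectral clustering on standard graphs often prefers a balanced cut to a shallow density valley. Qian, Saligrama and Zhao [1] address this with the RMD graph, which gives fewer neighbors to points of low density rank. Following Maier, von Luxburg and Hein [3], they justify it by computing the limiting RatioCut of a fixed hyperplane. The computation needs the ranks to converge to a deterministic function, and the later version [2] explicitly excludes flat regions of the density. Yet nearly flat densities are the extreme case of the shallow valleys for which the graph was designed.

Much more is now known about conventional graphs. Optimal cuts and spectra converge for $\epsilon$-graphs [4,5] and $k$-NN graphs [6,7], and Laplacian limits are known for data-dependent bandwidths [8,9]. In all these results the rescaled connection radius becomes deterministic, and the energy of a fixed test function identifies the limit. Homogenized constants appear when degrees stay bounded [10].

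We show that an RMD graph on nearly flat data stays random at the scale of its own edges, however large the degrees are, and we find its limit. Homogenization of nonlocal energies is known for stationary random kernels with quadratic or superlinear growth [11,12], and for cuts with periodic kernels [13]. We need cuts in a random medium whose law varies in space and which is generated by the vertices themselves. The main technical step is to show that the effective cost of a cut is continuous and strictly monotone in the connection radius.

Several ideas are borrowed. The comparison of graph and continuum energies by transport comes from [4,5,6]. The duality between correctors and fluxes is classical [14], as is Gaussian approximation of density estimators [19]. Our continuity and monotonicity lemmas have analogues in i.i.d. first passage percolation [15,16]. The special role of low dimensions reflects Larkin's argument for weakly pinned interfaces [17]; see [18] for rigorous results on such interfaces.

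Section 2 describes the model and Section 3 the graph and its limit objects. Section 4 states the theorems, and Section 5 applies them to unbalanced clusters.

## 2 Flat & Nearly Flat Densities

**The Model:** Let $d\ge2$, and let $\Omega\subset\mathbb R^d$ be a bounded connected open set with Lipschitz boundary and volume $1$. The points $X_1,\dots,X_n$ are i.i.d. with density
$$f_n=1+\varepsilon_n g,\qquad 0\le\varepsilon_n\to0 .$$
Here $g\in C(\overline\Omega)$ has integral zero and its level sets have volume zero. Uniform data is the case $\varepsilon_n=0$. Throughout, the average number of neighbors $k=k_n$ satisfies
$$(\log n)^{4d}\le k=o(n),\qquad \tau_n:=\varepsilon_n\sqrt k\longrightarrow\tau\in[0,\infty].$$

**Why should ranks see a vanishing valley?** The true density ranks do not depend on $\varepsilon_n>0$. An estimate from $k$ neighbors has relative error of order $k^{-1/2}$, so $\tau$ is a signal-to-noise ratio. The empirical ranks fill $[0,1]$ for every $\tau$. When the signal is weak, they fill it with noise.

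**Why can fixed cuts mislead?** Nearby points share neighbors, so the noise forms patches of low and high degree, each about one edge length wide. A fixed hyperplane averages over these patches. An optimal cut can bend toward the sparse ones.

## 3 RMD Graphs and Their Limit Objects

Let $\eta_d$ be the volume of the unit ball and $r=(k/(n\eta_d))^{1/d}$. Fix $\lambda\in(0,1]$ and put $\rho(t)=\lambda+2(1-\lambda)t$. We use the construction of [1] without resampling, and with $l=k$ as in its experiments.

**(1) Rank Computation:** With $D_{(j)}(x)$ the distance from $x$ to its $j$-th nearest neighbor,
$$G(x)=\frac1k\sum_{j=\lfloor k/2\rfloor+1}^{\lfloor k/2\rfloor+k}D_{(j)}(x),\qquad R(x)=\frac1n\#\{j:G(x)\le G(X_j)\}.$$

**(2) Graph Construction:** Write $i\to j$ if $X_j$ is among the $\lceil k\rho(R(X_i))\rceil$ nearest neighbors of $X_i$. Each arrow adds weight $1$ to the edge $\{i,j\}$, which is how cuts are counted in the limit formula of [1]. The case $\lambda=1$ is the $k$-NN graph.

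**(3) Graph-based Learning:** For a nonempty proper subset $V$ of the sample, let
$$\mathcal R_n(V)=\frac1{C_d\,k}\Big(\frac nk\Big)^{1/d}Cut(V,\bar V)\Big(\frac1{|V|}+\frac1{|\bar V|}\Big),\qquad C_d=\frac{2\eta_{d-1}}{(d+1)\eta_d^{1+1/d}} .$$
Let $\Lambda_1^n\le\Lambda^n_2\le\cdots$ be the eigenvalues of the unnormalized Laplacian.

By [20, Theorem 1.1], with probability tending to one there is a map $T$ from $\Omega$ to the sample whose cells $T^{-1}(X_i)$ each have $f_n$-mass $1/n$, and which moves points by at most $C(\log n)^{3/4}n^{-1/d}$. We identify a function $u$ on the sample with $u\circ T$.

### 3.1 The Rank Field

Let $K(x)$ be the positive multiple of $\big((3/2)^{1/d}-\max\{|x|,(1/2)^{1/d}\}\big)_+$ with $\int K^2=1$, and put $\kappa=\eta_d^{-1/2}\int K$. For white noise $W$ on $\mathbb R^d$ define
$$Z(x)=\int K(x'-x)\,W(dx').$$
This is a continuous, stationary, isotropic Gaussian field with unit variance and finite range of dependence. With $\Phi$ the standard normal distribution function, set
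$$P_\tau(x,z)=\int_\Omega\Phi\big(z+\kappa\tau(g(x)-g(x'))\big)dx',\qquad P_\infty(x,z)=p(x):=|\{g\le g(x)\}| .$$

### 3.2 Effective Weights

A *profile* is a Borel function $s:\mathbb R\to[s_{\min},s_{\max}]$, for fixed constants $0<s_{\min}<s_{\max}$. It describes a medium in which $x$ is connected to all points within distance $s(Z(x))$. For a measurable functional $\phi$ of the field write $\phi_x=\phi(Z(\cdot+x))$. For $q\in\{1,2\}$ let $c_q=\int_{|h|<1}|h_1|^qdh$ and
$$a_q[s]=\frac1{c_q}\inf_{\phi\text{ bounded}}\ \mathbb E\int_{|h|<s(Z(0))}|h_1+\phi_h-\phi_0|^q\,dh. \tag{1}$$
By truncation, any $\phi\in L^q$ may be used. Jensen's inequality and the choice $\phi=0$ give
$$(\inf s)^{d+q}\le a_q[s]\le\mathbb E\,s(Z(0))^{d+q}. \tag{2}$$
The *effective weight* and the *averaged weight* are
$$w_{q,\tau}(x)=a_q\big[\rho(P_\tau(x,\cdot))^{1/d}\big],\qquad \bar w_{q,\tau}(x)=\mathbb E\,\rho\big(P_\tau(x,Z(0))\big)^{1+q/d}.$$

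## 4 Analysis

All proofs are in the Appendix. Limits of sample quantities are in probability. We begin with the ranks.

**Theorem 1.** *For each $n$, the sample can be coupled with $Z$ so that*
$$\max_{i:\ \operatorname{dist}(X_i,\partial\Omega)>3r}\big|R(X_i)-P_{\tau_n}(X_i,Z(X_i/r))\big|\longrightarrow0 .$$

On uniform data the rank at $x$ is therefore close to $\Phi(Z(x/r))$. The next theorem shows that fixed cuts and optimal cuts respond to this field through different weights.

**Theorem 2.**

*(a) Let a hyperplane $S$ with $\mathcal H^{d-1}(S\cap\partial\Omega)=0$ split $\Omega$ into sets $\Omega^\pm$ of positive volume. The induced partition satisfies*
$$\mathcal R_n\longrightarrow\frac1{|\Omega^+||\Omega^-|}\int_{S\cap\Omega}\bar w_{1,\tau}\,d\mathcal H^{d-1}.$$

*(b) With $A$ ranging over sets of finite perimeter in $\Omega$ with $0<|A|<1$,*
$$\min_V\mathcal R_n(V)\longrightarrow\min_A\frac1{|A|(1-|A|)}\int_\Omega w_{1,\tau}\,d|D1_A|. \tag{3}$$
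*The $L^1$ distance from any optimal $1_V$ to the set of minimizing $1_A$ tends to zero.*

*(c) For each $j$, $(d+2)\Lambda_j^n/(kr^2)$ converges to the $j$-th Neumann eigenvalue of $-\operatorname{div}(w_{2,\tau}\nabla)$ on $\Omega$. The $L^2$ distance from a corresponding eigenvector of mean square one to the limiting eigenspace tends to zero.*

For the $k$-NN graph all these weights equal $1$, so the limits do not involve $g$. For $\lambda<1$ we have the following phase diagram.

**Theorem 3.** *Let $\lambda<1$ and $q\in\{1,2\}$.*

*(a) $w_{q,\tau}(x)$ is continuous in $(\tau,x)\in[0,\infty]\times\overline\Omega$. At $\tau=0$ it is a constant independent of $g$. At $\tau=\infty$ both $w_{q,\tau}$ and $\bar w_{q,\tau}$ equal $\rho(p(x))^{1+q/d}$.*

*(b) For $0<\tau<\infty$, $w_{q,\tau}(x)$ is a strictly increasing function of $g(x)$.*

*(c) For $\tau<\infty$, $w_{q,\tau}<\bar w_{q,\tau}$ everywhere.*

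*(d) If $d\in\{2,3\}$, then $(1-w_{1,0})/(1-\lambda)^2\to+\infty$ as $\lambda\uparrow1$. In particular $w_{1,0}<1<\bar w_{1,0}$ for all $\lambda<1$ close enough to $1$.*

Thus the limit weights reflect the valley if and only if $\tau>0$. Fixed cuts give the correct weight if and only if $\tau=\infty$, and in that case it is the weight found in [1]. By (d), modulation can lower the optimal RatioCut on exactly uniform data, so such a drop is not by itself evidence of a valley.

## 5 Examples

Let $\Omega=(0,1)^d$ and $A_y=\{x\in\Omega:x_1<y\}$, with $0<y<1/2$. Partitions are compared up to exchanging their two parts.

### 5.1 An Unbalanced Valley of Vanishing Depth

**Proposition 1.** *Let $g(x)=|x_1-y|-\mathrm{const}$. There is $\lambda_0=\lambda_0(y,d)>0$ with the following properties.*

*(a) If $\varepsilon_n\sqrt k\to\infty$ and $\lambda<\lambda_0$, the optimal RatioCut partition agrees with $A_y$ on all but $o(n)$ points.*

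*(b) If $\varepsilon_n\sqrt k\to0$, or if $\lambda=1$, both parts of the optimal partition have size $n/2+o(n)$.*

Whenever $\varepsilon_n\sqrt n\to\infty$, some admissible $k$ satisfies (a). No method can go further. If $\varepsilon_n\sqrt n\to0$, the $\chi^2$ divergence from a uniform sample is $(1+\varepsilon_n^2\int g^2)^n-1\to0$ for every $y$.

### 5.2 Limit Cut Analysis Can Select the Wrong Partition

**Proposition 2.** *Let $\lambda<1$ and $\tau=1$. There are $y\in(0,1/2)$ and $c>0$ such that, for every $\gamma>0$, some $g$ has both of the following properties.*

*(a) Every hyperplane whose limit in Theorem 2(a) is at most that of $\{x_1=y\}$ gives a partition within volume $\gamma$ of $A_y$.*

*(b) With probability tending to one, every optimal RatioCut partition disagrees with $A_y$ on at least $cn$ points.*

### 5.3 Comments

We have no closed form for $w_{q,\tau}$ when $\tau<\infty$, and no rates of convergence. The exponent $4d$ has not been optimized. The results do not cover $\lambda=0$ or the resampled ranks of [1].

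## 6 Conclusions

Ranking amplifies signal and noise alike. The RMD graph can therefore find unbalanced clusters across valleys of vanishing depth, with the transition at depth $k^{-1/2}$. At and below that depth the graph is a random medium, and its optimal cuts and spectrum are governed by the cell problem (1).

## Appendix: Proofs of Theorems

We prove the theorems and propositions first, and then four lemmas on the cell problem, whose proofs are independent of them. "Whp" means with probability tending to one. Put $\zeta=1/\log n$, so that whp $|T(x)-x|\le\zeta r$ for all $x$. Since $\mathbb E(Z(x)-Z(x'))^2\le C|x-x'|^2$, Gaussian chaining gives whp
$$\sup\{|Z(x/r)-Z(x'/r)|:\ x,x'\in\Omega,\ |x-x'|\le\zeta r\}\le C\zeta\sqrt{\log n}=o(1). \tag{4}$$

### Proof of Theorem 1

Call a point *interior* if its distance to $\partial\Omega$ exceeds $3r$.

**Step 1: linearization.** Let $N_i(u)$ count the other sample points within distance $ur$ of $X_i$, and put $e_n=\varepsilon_n+\sqrt{\log n/k}$. By Bernstein's inequality, whp
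$$N_i(u)/k=u^d+O(e_n)\quad\text{for all interior }X_i\text{ and all }u\le2. \tag{5}$$
Writing $[\cdot]_0^1$ for truncation to $[0,1]$, we have the identity
$$\frac{G(X_i)}r=\int_0^\infty\Big[\frac{\lfloor k/2\rfloor+k-N_i(u)}k\Big]_0^1du .$$
By (5), outside a set of $u$ of length $O(e_n)$ the truncation is inactive exactly when $1/2<u^d<3/2$. Using this rule on the exceptional set too changes the integrand there by $O(e_n)$. Hence
$$\frac{G(X_i)}r=\mathrm{const}-\frac1k\int_{(1/2)^{1/d}}^{(3/2)^{1/d}}N_i(u)\,du+O(e_n^2).$$
So $-G(X_i)$ is a fixed increasing affine function of $\Xi_n(X_i)+O(\sqrt k\,e_n^2)$, where
$$\Xi_n(x)=\sqrt{\eta_d/k}\,\sum_jK\Big(\frac{X_j-x}r\Big)-\sqrt{k/\eta_d}\int K .$$
Note that $\sqrt k\,e_n^2=o(1+\tau_n)$.

**Step 2: Gaussian approximation.** We show that, uniformly over interior $x$,
$$\Xi_n(x)=Z(x/r)+\kappa\tau_ng(x)+o_P(1+\tau_n). \tag{6}$$
Replace the sample size by an independent Poisson variable of mean $n$. This adds or removes $O_P(\sqrt n)$ points. The largest number of them in a ball of radius $2r$ is $O_P(k/\sqrt n+\log n)=o_P(\sqrt k)$, so it suffices to treat the Poisson sample. The mean of $\Xi_n(x)$ is $\kappa\tau_n(g(x)+o(1))$.

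Tile space by cubes $Q$ of side $\zeta r$. The counts $N_Q$ for $Q\subset\Omega$ are independent Poisson variables with means $\mu_Q=k\zeta^d\eta_d^{-1}(1+O(\varepsilon_n))$. By the Komlós–Major–Tusnády theorem [21], a Poisson variable $N$ of mean $\mu\ge2$ can be coupled with a standard normal $\xi$ so that
$$\mathbb P(|N-\mu-\sqrt\mu\,\xi|>C\log\mu+t)\le Ce^{-t/C}.$$
Thus whp $N_Q-\mu_Q=\sqrt{\mu_Q}\,\xi_Q+O(\log n)$ for all these cubes, with independent $\xi_Q$. Choose $W$ with $W(Q/r)=\zeta^{d/2}\xi_Q$.

On each cube, replace $K((\cdot-x)/r)$ by its value at the center. This changes the kernel by $O(\zeta)$. By Bernstein's inequality it changes the centered $\Xi_n(x)$ by $O(\zeta\sqrt{\log n})$, outside an event whose probability is any prescribed negative power of $n$.

After this replacement, the centered $\Xi_n(x)$ is the sum of three terms: $Z(x/r)$, a centered Gaussian of standard deviation $O(\zeta+\varepsilon_n)$, and an error $O(\zeta^{-d}\log n/\sqrt k)=o(1)$. Since $(\zeta+\varepsilon_n)\sqrt{\log n}=o(1+\tau_n)$, a union bound proves (6) on a net of spacing $n^{-2}r$. It extends to all interior $x$ by (4), because $\Xi_n$ is $O(n/r)$-Lipschitz.

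**Step 3: ranking.** Put $\alpha=\kappa\tau/(1+\kappa\tau)\in[0,1]$, and define $\alpha_n$ likewise. Let $H_\alpha$ be the distribution function of $(1-\alpha)Z(0)+\alpha g(Y)$, where $Y$ is uniform on $\Omega$ and independent of $Z$. Each $H_\alpha$ is continuous, so $\alpha\mapsto H_\alpha$ is continuous in the supremum norm. Moreover,
$$P_\tau(x,z)=H_\alpha\big((1-\alpha)z+\alpha g(x)\big).$$
In particular $P$ is jointly continuous on $[0,\infty]\times\overline\Omega\times\mathbb R$.

Let $\Theta_n(x)=(1-\alpha_n)Z(x/r)+\alpha_ng(x)$. The volume of $\{\Theta_n\le t\}$ has mean $H_{\alpha_n}(t)$, and it has variance $O(r^d)$ by finite range of dependence. By (4) and $f_n\to1$, the empirical distribution function of the $\Theta_n(X_j)$ therefore converges uniformly to $H_\alpha$. By Steps 1 and 2, interior points are ranked according to $\Theta_n(X_j)+o_P(1)$. The other points number $o_P(n)$. Hence $R(X_i)=H_{\alpha_n}(\Theta_n(X_i))+o_P(1)$, uniformly over interior points. ∎

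### Proof of Theorem 2

**Step 1: passage to the continuum.** On the cell of $X_i$, let $r\,t_n(x)$ be the length of the longest arrow from $X_i$. Small balls centered in $\Omega$ have a fixed fraction of their volume in $\Omega$. So for suitable $s_{\min}\le\lambda^{1/d}/2$ and $s_{\max}\ge4$, whp $2s_{\min}\le t_n\le s_{\max}/2$. By (4), (5) and Step 3 above,
$$t_n(x)=\rho\big(P_{\tau_n}(x,Z(x/r))\big)^{1/d}+o_P(1) \tag{7}$$
uniformly at distance more than $4r$ from $\partial\Omega$.

Realize all the couplings on one probability space with a common $Z$. Every subsequence has a further subsequence along which these estimates hold almost surely, and it suffices to argue along it. Define
$$E_n(u)=\frac1{c_qn^2r^{d+q}}\sum_{i\to j}|u(X_i)-u(X_j)|^q,$$
$$F_r(v;t,U)=\frac1{c_qr^{d+q}}\int_U\int_U1_{\{|x-x'|<r\,t(x)\}}|v(x)-v(x')|^qdx'dx .$$
Since $T$ moves points by at most $\zeta r$, Jensen's inequality gives
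$$(1-o(1))\,F_r(u;t_n-3\zeta,\Omega)\le E_n(u)\le(1+o(1))\,F_r(v;t_n+3\zeta,\Omega) \tag{8}$$
whenever the values of $u$ are the $f_n$-averages of $v$ over the cells.

We have $c_1=2\eta_{d-1}/(d+1)$ and $c_2=\eta_d/(d+2)$. So for $q=1$,
$$\mathcal R_n(V)=\frac{E_n(1_V)}{B_n(1_V)},\qquad B_n(u):=\frac1{2n^2}\sum_{i,j}|u(X_i)-u(X_j)|.$$
For $q=2$, the eigenvalues of $E_n$ relative to the mean square are $(d+2)\Lambda^n_j/(kr^2)$.

**Step 2: fixed cuts.** Let $H$ be a half-space bounded by $S$, and apply (8) with $q=1$ and $u=v=1_H\circ T$. Only points $x$ within $O(r)$ of $S$ contribute. Each of the following changes alters $F_r$ by $o(1)$:

- replacing $1_H\circ T$ by $1_H$, since they differ only within $\zeta r$ of $S$;
- discarding the points within $O(r)$ of both $S$ and $\partial\Omega$, which have volume $o(r)$;
- replacing the radius by the main term in (7).

The remaining integral has mean tending to $\int_{S\cap\Omega}\bar w_{1,\tau}$, as one sees by integrating first in the normal direction. Its variance is $O(r^{d-1})$ by finite range of dependence. This proves (a).

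**Step 3: freezing the profile.** Write $w=w_{q,\tau}$. It is continuous by Lemma 3 and the continuity of $P$. Let $E(u)=\int w|Du|^q$, defined on $BV(\Omega)$ for $q=1$ and on $H^1(\Omega)$ for $q=2$.

Fix a small $\gamma>0$ and $x_0\in\Omega$. Put $s^\pm(z)=\rho(P_\tau(x_0,z))^{1/d}\pm\delta$ for $|z|\le1/\delta$. For other $z$ put $s^-=s_{\min}$ and $s^+=s_{\max}$. By Lemma 3, (7) and the continuity of $P$, there are $\delta>0$ and a ball about $x_0$ on which, for large $n$,
$$s^-(Z(x/r))\le t_n(x)\pm3\zeta\le s^+(Z(x/r)),\qquad |a_q[s^\pm]-w(x)|\le\gamma. \tag{9}$$
Fix a countable cover of $\Omega$ by such balls.

**Step 4: compactness and lower bound.** We use Ponce's theorem [22, Theorem 1.2]. It says that if $r\to0$, and both $\|v_r\|_{L^q}$ and $F_r(v_r;s_{\min},\Omega)$ are bounded, then $(v_r)$ is relatively compact in $L^q(\Omega)$, with limits in $BV$ for $q=1$ and in $H^1$ for $q=2$. By (8), it applies to $L^q$-bounded sequences with bounded $E_n$.

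Suppose that such a sequence $u_n$ converges to $u$. Take finitely many disjoint open sets $U_j$, each inside a ball of the cover, and unit vectors $e_j$ from a countable dense set. By (8), (9) and Lemma 1,
$$\liminf E_n(u_n)\ge\sum_j\int_{U_j}(w-\gamma)\,|e_j\cdot Du|^q .$$
The supremum over these families is $\int(w-\gamma)|Du|^q$. Hence $\liminf E_n(u_n)\ge E(u)$.

**Step 5: upper bound.** Let $u$ be smooth on $\overline\Omega$. Choose finitely many disjoint cubes $U_j$, each inside a ball of the cover, that fill $\Omega$ up to volume $\gamma$. Take them so small that $\nabla u$ is within $\gamma$ of a constant $\xi_j$ on $U_j$. Let $s_j^+$ be the upper profile from (9). By isotropy there are bounded $\phi^j$ with
$$\mathbb E\int_{|h|<s_j^+(Z(0))}|\xi_j\cdot h+\phi^j_h-\phi^j_0|^qdh\le c_q\big(a_q[s_j^+]\,|\xi_j|^q+\gamma\big).$$
For cutoffs $\psi_j\in C_c^\infty(U_j;[0,1])$ put $v_n(x)=u(x)+r\sum_j\psi_j(x)\phi^j_{x/r}$. Then
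$$\frac{v_n(x+rh)-v_n(x)}r=\nabla u(x)\cdot h+\sum_j\psi_j(x)\big(\phi^j_{x/r+h}-\phi^j_{x/r}\big)+O(r).$$
Choose $\psi_j=1$ outside a subset of $U_j$ whose volume is sufficiently small in terms of $\|\phi^j\|_\infty$. The ergodic theorem and (9) give
$$\limsup F_r(v_n;t_n+3\zeta,\Omega)\le E(u)+C_u\gamma.$$
The cell averages of $v_n$ converge uniformly to $u$, and (8) bounds their energy.

A countable family of smooth functions approximates every finite-energy $u$, both in $L^q$ and in energy. A diagonal argument thus gives, for every such $u$, a *recovery sequence* $u_n\to u$ with $E_n(u_n)\to E(u)$.

**Step 6: optimal cuts.** For $q=1$, both $E_n$ and $B_n$ satisfy the coarea formula. So $\min_V\mathcal R_n\le E_n(u)/B_n(u)$ for every nonconstant $u$. Applying this to recovery sequences for the sets $A$ shows that $\limsup\min\mathcal R_n$ is at most the infimum in (3).

Now let $V_n$ be optimal, with $y_n=|V_n|/n\le1/2$. The functions $1_{V_n}/y_n$ have bounded energy and $L^1$ norm tending to $1$. By Step 4 they are uniformly integrable, so $y_n$ stays away from zero. Along subsequences, therefore, $1_{V_n}\to1_A$ with $0<|A|<1$. The lower bound shows that $A$ is a minimizer and that the minima converge. This proves (b).

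**Step 7: spectrum.** Take recovery sequences for the first $j$ eigenfunctions of $E$. Apply the lower bound to their pairwise sums and differences. The parallelogram identity then shows that the bilinear form of $E_n$ converges on these sequences, and min–max gives the upper bound for the $j$-th eigenvalue.

Conversely, by Step 4 the first $j$ eigenvectors converge along subsequences to orthonormal functions $u_1,\dots,u_j$. The lower bound on their linear combinations gives the matching inequality. Inductively, $u_j$ minimizes the Rayleigh quotient orthogonally to $u_1,\dots,u_{j-1}$, so it is a $j$-th eigenfunction. ∎

### Proof of Theorem 3

**(a)** Use Lemma 3, the continuity of $P$, the identity $P_0(x,z)=\Phi(z)$, and (2).

**(b)** For each $z$, $P_\tau(x,z)$ is a strictly increasing function of $g(x)$. Apply Lemma 4.

**(c)** Use the functionals $\phi=\int\psi(x)Z(x)dx$, with $\psi$ a Schwartz function, and put $V_h=\phi_h-\phi_0$. Let $s=\rho(P_\tau(x,\cdot))^{1/d}$, which is strictly increasing. Choose $\psi(x)=x_1$ on a large ball. The covariance of $Z$ is $K*K$, so for $|h|\le2$,
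$$\mathbb E[V_h\mid Z(0)]=-h_1\Big(\int K\Big)^2Z(0).$$
The derivative at $t=0$ of $c_q^{-1}\mathbb E\int_{|h|<s(Z(0))}|h_1+tV_h|^qdh$ is therefore
$$-q\Big(\int K\Big)^2\,\mathbb E\big[Z(0)\,s(Z(0))^{d+q}\big]<0 .$$
The value at $t=0$ is $\bar w_{q,\tau}(x)$, which proves (c).

**(d)** Put $\delta=1-\lambda$ and $\xi=2\Phi(Z(0))-1$, which is uniform on $[-1,1]$. The radius is $s=(1+\delta\xi)^{1/d}$. Thus $\bar w_{1,0}=1+O(\delta^2)$, and $\bar w_{1,0}>1$ by strict convexity.

Let $\Sigma=(2\pi)^{-d}|\hat K|^2$ be the spectral density of $Z$. Write $\omega=(\omega_1,\omega')$ and $h=(h_1,h')$. Fix a real odd $\beta\in C_c^\infty(\mathbb R^d)$, and define $\psi$ by $\int\psi(x)e^{i\omega\cdot x}dx=i\beta(\omega)$. Then
$$\mathbb E[V_h\mid Z(0)]=-Z(0)\int\Sigma\beta\sin(\omega\cdot h)\,d\omega,\qquad \mathbb EV_{(0,h')}^2\le|h'|^2\int\Sigma\beta^2|\omega'|^2d\omega .$$
Test (1) with $\delta\phi$, using
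$$|h_1+\delta V_h|\le|h_1|+\delta\operatorname{sign}(h_1)V_h+2(\delta|V_h|-|h_1|)_+ .$$
The first term contributes $c_1\bar w_{1,0}$. For the second, expand in $s-1=\delta\xi/d+O(\delta^2)$, and use $\mathbb EZ(0)=0$ and $\mathbb E[Z(0)\xi]=\pi^{-1/2}$. Its contribution is
$$-\frac{\delta^2}{d\sqrt\pi}\int\Sigma\beta b\,d\omega+o(\delta^2),\qquad b(\omega):=\int_{|h|=1}\operatorname{sign}(h_1)\sin(\omega\cdot h)\,d\mathcal H^{d-1}(h).$$
For the third, substitute $h_1=\delta t$. By dominated convergence it contributes at most $2\delta^2\int_{|h'|<2}\mathbb EV_{(0,h')}^2dh'+o(\delta^2)$. So, with $c,C>0$ depending only on $d$,
$$\limsup_{\delta\to0}\frac{w_{1,0}-1}{\delta^2}\le C-c\int\Sigma\beta b+C\int\Sigma\beta^2|\omega'|^2 .$$
Take $\beta=\frac c{2C}\chi\,b/|\omega'|^2$, where $\chi$ is even and smooth, takes values in $[0,1]$, and has compact support off the axis $\omega'=0$. The right side is then at most
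$$C-\frac{c^2}{4C}\int\chi\,\frac{\Sigma b^2}{|\omega'|^2}\,d\omega.$$
The continuous function $\Sigma b^2$ is positive at $(\omega_1,0)$ for small $\omega_1>0$. For $d\le3$, $|\omega'|^{-2}$ is not integrable near $0\in\mathbb R^{d-1}$. Letting $\chi\uparrow1$ makes the bound tend to $-\infty$. ∎

### Proof of Proposition 1

By Theorem 2(b) it suffices to identify the minimizers in (3). Write $\mathrm{Per}(A)=|D1_A|(\Omega)$.

**(b)** The weight is constant. The Gaussian isoperimetric inequality on the cube [24] states that $\mathrm{Per}(A)\ge e^{-t^2/2}$ when $|A|=\Phi(t)$. Comparing the Gaussian measures of a square and its inscribed disc gives $e^{-t^2/2}\ge1-(2\Phi(t)-1)^2$, strictly for $t\ne0$. Hence
$$\mathrm{Per}(A)\ge4|A|(1-|A|), \tag{10}$$
strictly unless $|A|=1/2$. Half-cubes attain equality, so every minimizer has volume $1/2$.

**(a)** Let $m=\lambda^{1+1/d}$ and $\lambda\le1/2$. Since $p(x)\ge|x_1-y|$, we have $w_{1,\infty}\ge m+\lambda^{1/d}|x_1-y|$. Let $\Delta$ be the least value of $|A\triangle B|$ over $B\in\{\emptyset,A_y,\Omega\setminus A_y,\Omega\}$.

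The Hardy–Poincaré inequality [23] states that $\inf_c\int_U|u-c|\le C_U\int_U\operatorname{dist}(x,\partial U)\,d|Du|$ on a bounded Lipschitz domain $U$. Applying it on both sides of the valley gives
$$\Delta\le C\int|x_1-y|\,d|D1_A|.$$
If the nearest $B$ is $A_y$ or its complement, slicing along the first coordinate gives $\mathrm{Per}(A)\ge1-\Delta/y$. Also $|A|(1-|A|)\le|B|(1-|B|)+\Delta$ for the nearest $B$. So in all four cases
$$\mathrm{Per}(A)\ge\frac{|A|(1-|A|)}{y(1-y)}-C\Delta.$$
Combining these bounds,
$$\int w_{1,\infty}\,d|D1_A|-\frac{m\,|A|(1-|A|)}{y(1-y)}\ge\big(\lambda^{1/d}/C-Cm\big)\Delta .$$
For small $\lambda$ the right side is positive unless $\Delta=0$. The left side vanishes for $A=A_y$. So $A_y$ and its complement are the only minimizers. ∎

### Proof of Proposition 2

Both $m=\lambda^{1+1/d}$ and $w_{1,0}$ are less than $\bar w_{1,0}$. So we can choose $y$ with
$$4w_{1,0}<\frac m{y(1-y)}<4\bar w_{1,0}.$$
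Take $g=-Me^{-M^2|x_1-y|}+\mathrm{const}$, and let $M\to\infty$. Then $P_1(x,z)\to0$ if $x_1=y$, and $P_1(x,z)\to\Phi(z)$ otherwise. By Lemma 3, both weights tend to $m$ on the valley. Off it they tend to $w_{1,0}$ and $\bar w_{1,0}$ respectively. By (2), both are always at least $m$.

**(a)** The fixed-cut limit for the valley tends to $m/(y(1-y))$. Suppose hyperplanes $S_M$ converge to a different hyperplane meeting $\Omega$. By Fatou's lemma and (10), their values have limit inferior at least $4\bar w_{1,0}$. If instead they cut off a volume tending to zero, their values tend to infinity by the relative isoperimetric inequality. By compactness, (a) holds for large $M$.

**(b)** Testing (3) with $\{x_1<1/2\}$ shows that the minimum is at most $4w_{1,0}+o(1)$. If $A_M\to A_y$ in measure, lower semicontinuity of perimeter shows that their values have limit inferior at least $m/(y(1-y))$. So for large $M$ all minimizers stay a fixed distance from $A_y$ and its complement. Apply Theorem 2(b). ∎

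### Lemmas

**Lemma 1.** *Fix a profile $s$ and a unit vector $e$. Almost surely, for every bounded open $U$, every sequence $r\to0$ and every $v_r\to v$ in $L^q(U)$,*
$$\liminf F_r\big(v_r;s(Z(\cdot/r)),U\big)\ge a_q[s]\int_U|e\cdot Dv|^q .$$

*Proof.* Work in $L^q$ of the measure $1_{\{|h|<s(Z(0))\}}d\mathbb P\,dh$, and let $q'$ be the dual exponent. By isotropy, the distance from $e\cdot h$ to the subspace $\{\phi_h-\phi_0\}$ is $\theta=(c_qa_q[s])^{1/q}$. By Hahn–Banach there is $J(Z,h)$, vanishing for $|h|\ge s(Z(0))$, with
$$\|J\|_{q'}\le1,\qquad\mathbb E\int J\,(e\cdot h+\phi_h-\phi_0)\,dh=\theta\quad\text{for all bounded }\phi. \tag{11}$$
By isotropy again, the vector $\mathbb E\int Jh\,dh$ has component at most $\theta$ in every direction. So it equals $\theta e$.

Write $J_x(h)=J(Z(\cdot+x),h)$. Since $J$ annihilates every $\phi_h-\phi_0$, stationarity gives $\int(J_{x-h}(h)-J_x(h))dh=0$ almost surely, for almost every $x$. Hence, for $\psi\in C_c^\infty(U)$ and small $r$,
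$$\iint\psi(x)J_{x/r}(h)\frac{v_r(x+rh)-v_r(x)}r\,dh\,dx=\iint v_r(x)J_{x/r-h}(h)\frac{\psi(x-rh)-\psi(x)}r\,dh\,dx .$$
By the ergodic theorem, $\int J_{x/r-h}(h)h\,dh$ converges to $\theta e$ weakly in $L^2_{loc}$ if $q=2$, and weakly-$*$ in $L^\infty$ if $q=1$. Likewise $\int|J_{x/r-h}(h)|dh$ is locally bounded in $L^{q'}$, which controls the Taylor remainder of $\psi$. So the right side tends to $-\theta\int v\,\partial_e\psi$.

By Hölder's inequality and the ergodic theorem, the left side is at most $(c_qF_r)^{1/q}(\|\psi\|_{q'}+o(1))$. Taking the supremum over $\psi$ proves the lemma. ∎

For $q=1$ a cheap set of small volume can carry an entire cut, so continuity of $a_1$ needs a geometric argument. We set up notation for it.

Fix a bounded $\phi$, and let $A=\{x:x_1+\phi_x>0\}$ and $\Gamma_N=\mathbb R\times[-N,N]^{d-1}$. For any Borel set $\mathcal E$ of pairs $(z,h)$, stationarity and integration in $x_1$ give
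$$\mathbb E\int_{\Gamma_N}\int1_{\mathcal E}(Z(x),h)\,|1_A(x+h)-1_A(x)|\,dh\,dx=(2N)^{d-1}\,\mathbb E\int1_{\mathcal E}(Z(0),h)\,|h_1+\phi_h-\phi_0|\,dh. \tag{12}$$

Tile space by cubes of side $\ell=s_{\min}/(3\sqrt d)$. Let $\sigma=1$ on the cubes at least half filled by $A$, and $\sigma=0$ on the others. An *interface cube* is one that shares a face with a cube of different $\sigma$. All interface cubes lie in a slab $|x_1|\le C_\phi$.

Given $L\ge10s_{\max}$, *link* two cubes if their distance is at most $4L$. Let $I$ consist of the infinite linked components of interface cubes. Let $I_N$ consist of those components of $\{Q\in I:Q\subset\Gamma_{3N}\}$ that meet $\Gamma_{2N}$.

**Lemma 2.** *(i) There is a bounded function $\tilde\sigma$, constant on cubes and equal to $1_{\{x_1>0\}}$ outside a slab, that has the same jumps as $\sigma$ across faces between cubes of $I$, and no other jumps. In particular, every column of cubes parallel to the first axis contains a cube of $I$.*

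*(ii) Suppose each cube is declared bad on an event determined by $Z$ within distance $3L$ of it. For each $\delta>0$ there is $\pi_0(L,\delta)>0$, independent of $\phi$, with the following property. If each of these events has probability at most $\pi_0$, then almost surely, for all large $N$, at most $\delta\,\#I_N$ cubes of $I_N$ are bad.*

*Proof.* (i) Keep only the jumps of $\sigma$ that belong to one component. The interface cubes in any $2\times2$ block of cubes are linked to each other. So the retained jumps sum to zero around each such block, and they are the jumps of a function on the lattice.

If the component is finite, this function is constant outside a box, because $d\ge2$. Its jumps along each column then sum to zero. Discarding all finite components therefore leaves the jumps of a function whose total increment along each column is still $1$. Normalize it to vanish to the left of the slab. It is bounded because the slab has finite width.

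(ii) At most $C_L^m$ linked sets of $m$ cubes contain a given cube. Among any $\delta m$ cubes, at least $\delta m/C_L$ have independent bad events. So the probability that one of these sets has more than $\delta m$ bad cubes is at most $(2C_L)^m\pi_0^{\delta m/C_L}$. This is at most $2^{-m}$ for small $\pi_0$.

For large $N$, each component of $I_N$ lies in $[-3N,3N]^d$. It has at least $N/(10L)$ cubes, since it must approach the boundary of $\Gamma_{3N}$. Now apply Borel–Cantelli. ∎

**Lemma 3.** *For $q\in\{1,2\}$, $a_q$ is continuous on profiles for the distance $\mathbb E|s-s'|(Z(0))$.*

*Proof.* **Case $q=2$.** Fix $s$ and let $s'\to s$. Testing (1) with a fixed bounded $\phi$ gives upper semicontinuity.

For the converse, let $v=h_1+\phi_h-\phi_0$ be nearly optimal for $s'$, and write $\|v\|_s^2=\mathbb E\int_{|h|<s(Z(0))}v^2dh$. Splitting $h$ into $\lceil s_{\max}/s_{\min}\rceil$ equal steps and using stationarity gives $\|v\|_{s_{\max}}\le C\|v\|_{s_{\min}}\le C$. By (11),
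$$(c_2a_2[s])^{1/2}\le\|v\|_{s'}+C\,\big\|J\,1_{\{s'(Z(0))\le|h|<s(Z(0))\}}\big\|_2 .$$
The last term tends to zero.

**Case $q=1$.** Let $\phi$ be nearly optimal for $s$, and write $e_s(u)(x)=\int_{|h|<s(Z(x))}|u(x+h)-u(x)|dh$. Points in equal or adjacent cubes are less than $s_{\min}$ apart. So $\int_Qe_s(1_A)\ge\ell^d\int_Q|1_A-\sigma|$ for every cube, and $\int_Qe_s(1_A)\ge\ell^{2d}/4$ for every interface cube. For large $N$ this gives
$$\int_{\Gamma_N}|1_A-\sigma|+\#I_N\le C\int_{\Gamma_{3N}}e_s(1_A), \tag{13}$$
with $C$ independent of $L$.

We now remove the part of the cut that is far from $I$. Let
$$\chi=\big[2-\operatorname{dist}(\cdot,I)/L\big]_0^1,\qquad u=\tilde\sigma+\chi\,(1_A-\sigma).$$
We claim that for $|x-x'|\le s_{\max}$,
$$|u(x')-u(x)|\le1_{\{\operatorname{dist}(x,I)\le3L\}}\Big(|1_A(x')-1_A(x)|+\frac{s_{\max}}L|1_A-\sigma|(x)\Big). \tag{14}$$
Join the cubes of $x$ and $x'$ by a shortest lattice path. It stays within $2s_{\max}$ of $x$. If $\operatorname{dist}(x,I)>3L$, then $\chi$ vanishes at both points and $\tilde\sigma$ does not jump along the path, so $u(x')=u(x)$.

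Otherwise every interface cube on the path is linked to $I$, and so belongs to $I$. Hence $\tilde\sigma(x')-\tilde\sigma(x)=\sigma(x')-\sigma(x)$. If this difference is nonzero, the path meets $I$. Then $\chi=1$ at both points, and $u(x')-u(x)=1_A(x')-1_A(x)$. If the difference is zero, then
$$u(x')-u(x)=\chi(x')\big(1_A(x')-1_A(x)\big)+\big(\chi(x')-\chi(x)\big)(1_A-\sigma)(x).$$
This proves (14). Consequently,
$$e_{s'}(u)\le e_s(1_A)+\frac CL|1_A-\sigma|+C\,|s-s'|(Z)\,1_{\{\operatorname{dist}(\cdot,I)\le3L\}} .$$

Call a cube bad if the integral of $|s-s'|(Z)$ over its $3L$-neighborhood exceeds $\delta$. By Markov's inequality, Lemma 2(ii) applies once $\mathbb E|s-s'|(Z(0))$ is small in terms of $L$ and $\delta$. The last term then has integral at most $C_L\delta\,\#I_N$ over $\Gamma_N$. By (13), almost surely for large $N$,
$$\int_{\Gamma_N}e_{s'}(u)\le\int_{\Gamma_N}e_s(1_A)+\Big(\frac CL+C_L\delta\Big)\int_{\Gamma_{3N}}e_s(1_A).$$
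By Lemma 2(i), $u(N\,\cdot)\to1_{\{x_1>0\}}$ in $L^1((-1,1)^d)$. Lemma 1 with $r=1/N$ gives
$$c_1a_1[s']\le\liminf_N\,(2N)^{1-d}\int_{\Gamma_N}e_{s'}(u).$$
Fatou's lemma and (12) now give $a_1[s']\le(1+C/L+C_L\delta)\,a_1[s]$. Choose $L$ large and then $\delta$ small. Exchanging $s$ and $s'$ finishes the proof. ∎

**Lemma 4.** *If $s$ and $s'$ are continuous profiles with $s<s'$ everywhere, then $a_q[s]<a_q[s']$ for $q\in\{1,2\}$.*

*Proof.* Let $\mathcal E=\{(z,h):s(z)\le|h|<s'(z)\}$ be the set of added edges. It suffices to find $c>0$ such that
$$\mathbb E\int1_{\mathcal E}(Z(0),h)\,|h_1+\phi_h-\phi_0|\,dh\ge c\quad\text{for all bounded }\phi. \tag{15}$$
This gives the case $q=1$ directly, and the case $q=2$ by Cauchy–Schwarz.

Take $L=10s_{\max}$ and $m(x)=\frac12(s+s')(Z(x))$. For $\nu>0$, call a cube good if
$$s(Z(x))+2\nu<m(x_0)<s'(Z(x))-2\nu$$
for all $x,x_0$ within distance $L$ of it with $|x-x_0|\le\nu$. By continuity, the probability of being good tends to $1$ as $\nu\to0$. Fix $\nu$, independently of $\phi$, so small that Lemma 2(ii) applies with $\delta=1/2$ and that $\nu/\ell$ is small.

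Let $Q$ be a good interface cube. The proportion of the ball $B(x',\nu)$ occupied by $A$ is continuous in $x'$. Its average over any cube is within $O(\nu/\ell)$ of the proportion of $A$ in that cube. So it lies in $[1/4,3/4]$ at some point $x'$ of $Q$, or of a neighboring cube with opposite $\sigma$.

By the intermediate value theorem there is $x_0$ with $|x_0-x'|=m(x_0)$. Since $Q$ is good, every edge from $B(x_0,\nu)$ to $B(x',\nu)$ is an added edge. At least a quarter of these edges are cut by $A$. So each good interface cube contributes at least $(\eta_d\nu^d)^2/4$ to the integral on the left of (12), from points within distance $L$ of it. These neighborhoods have bounded overlap.

By Lemma 2, almost surely for large $N$, $I_N$ contains at least $\frac12(N/\ell)^{d-1}$ good cubes. Fatou's lemma and (12), applied on $\Gamma_{4N}$, give (15). ∎
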